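\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\DeclareMathOperator{\capa}{Cap}

\begin{document}

\title{Riemann--Liouville Systems with Accumulating Contractive Non-instantaneous Impulses: A Wiener Criterion and a Lower Bound on the Cost of Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study semilinear Riemann--Liouville systems of order $0<\eta<1$ with fixed lower limit in a Banach space, when the non-instantaneous impulses accumulate at the final time. The nonlinearity is globally Lipschitz, the controls lie in $L^q$ with $q>1/\eta$, and the impulses are eventually contractive, with a summability condition on their restart values. Controllability is governed by a Wiener sum $W_m$ of Riesz capacities of the first $m$ impulse intervals. The final state is at most $Ce^{-cW_m}$ times the size of the data. Hence the cost of control grows at least exponentially in $W_m$, and the reachable set is $\{0\}$ if $W_\infty=\infty$. If $W_\infty<\infty$, the system with infinitely many impulses is approximately controllable, provided its linear part is and the nonlinearity stays within a bounded distance of the range of the control operator. The semigroup need not be compact or differentiable, and the nonlinearity need not be small. A scalar example shows that the exponential form of the bound and the summability condition are sharp.
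\end{abstract}

\section{Introduction}\label{s1}

A system is approximately controllable if the states it can reach at a given time form a dense set. For semilinear systems this property is usually proved under a list of sufficient conditions. Such a list does not tell us which restrictions reflect a real obstruction.

Fractional derivatives add memory to the problem. Liu and Li \cite{LL} studied approximate controllability of Riemann--Liouville evolution systems. Non-instantaneous impulses, which prescribe the state on whole time intervals, were introduced by Hern\'andez and O'Regan \cite{HO}; see \cite{AMD} for controllability of fractional equations with such impulses.

Sahijwani, Sukavanam and Haq \cite{SSH} combined the two features while keeping the lower limit of the derivative at $0$; a higher order model appears in \cite{SS}. In their system the past acts across every impulse through a memory term. They treat finitely many impulses, under smallness conditions that involve sums over all earlier impulses. This leads to the question studied here: how many impulses, and how long, can the system bear and remain controllable? We know of no earlier controllability result for this model that is uniform in the number of impulses or allows them to accumulate.

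Fix an infinite schedule $0=p_0<t_1<p_1<t_2<\cdots$ increasing to $a<\infty$. Put $J_r=(p_r,t_{r+1}]$, $\tau_r=t_{r+1}-p_r$ and $\Delta_r=(t_r,p_r]$. For $m\in\{1,2,\dots,\infty\}$ we keep the first $m$ impulses and consider
\begin{equation}\label{sys}
\begin{aligned}
&{}_0D_t^\eta z(t)=Az(t)+Bu(t)+h(t,z(t)), && t\in J_r,\quad 0\le r\le m,\\
&z(t)=\psi_r(t,z(t_r)), && t\in\Delta_r,\quad 1\le r\le m,\\
&{}_{p_r}I_t^{1-\eta}z(t)|_{t=p_r}=\psi_r(p_r,z(t_r)), && 1\le r\le m,\\
&{}_0I_t^{1-\eta}z(t)|_{t=0}=z_0\in Z.
\end{aligned}
\end{equation}
We call this system $(S_m)$. For finite $m$ the point $t_{m+1}$ is replaced by $a$, which gives the system of \cite{SSH}. Here $0<\eta<1$, the spaces $Z\ne\{0\}$ and $U$ are Banach spaces, $B:U\to Z$ is bounded and linear, and $u\in L^q(0,a;U)$ with $1/\eta<q<\infty$. The operator $A$ generates a $C_0$-semigroup with $\|T(\theta)\|\le Me^{\omega\theta}$, $\omega\ge0$.

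Assume that $h$ is globally Lipschitz and that the impulses are eventually contractive with summable restart values, as made precise in (A1)--(A3) below. The answer depends on a sum $W_m$ of scaled capacities, which is determined by $\eta$ and the schedule alone.
\begin{itemize}
\item The final state of $(S_m)$ is at most $Ce^{-cW_m}$ times the size of the data. If $W_\infty=\infty$, every control leads $(S_\infty)$ to $0$ (Theorem \ref{T2}).
\item Suppose also that $(A,B)$ is approximately controllable and that $h$ stays within a bounded distance of the range of $B$. Then $(S_\infty)$ is approximately controllable if and only if $W_\infty<\infty$ (Theorem \ref{T3}).
\end{itemize}
For instance, take the heat equation of order $2/3$ considered in \cite{SSH}, with $t_r=r/(r+1)$ and impulses as above of length $(r+2)^{-\beta}$, $\beta>2$. It is approximately controllable for $\beta>4$. For $\beta\le4$ its reachable set is $\{0\}$, although the impulses fill a vanishing fraction of the time near $a$.

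The potential theory behind these results is classical. The series goes back to Wiener \cite{W}, and exponential estimates in terms of its partial sums go back to Maz'ya \cite{Maz}. Recent versions for nonlocal elliptic equations are in \cite{BBK,KLW}. Our Lemma \ref{Lhit} is a uniform form of the probabilistic Wiener test \cite{Lam}, proved by the energy and second moment arguments of \cite{BPP}. The representation of a fractional evolution with prescribed past through the overshoot of a subordinator is due to Toniazzi \cite{Ton}. We also borrow two ideas from control theory: analyticity in time \cite{FY}, and steering on a short interval so that a bounded nonlinearity has little effect \cite{BG}.

What is new is the criterion for \eqref{sys} and the bound uniform in $m$. There are three difficulties. The values on the impulse intervals depend nonlinearly on the unknown. The solution may be singular after every impulse. Finally, $(S_\infty)$ has no last interval on which to steer.

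Section \ref{s2} collects preliminary facts, and Section \ref{s3} defines and represents the mild solution. Section \ref{s4} proves existence with bounds uniform in $m$. Section \ref{s5} contains the lower bound and the criterion. Examples and concluding remarks follow in Sections \ref{s6} and \ref{s7}.

\section{Preliminary facts}\label{s2}

Put $\alpha=\eta-1/q>0$. The letters $C,c$ denote positive constants. Unless stated otherwise, they may depend on $\eta,q,M,\omega$, the infinite schedule and the constants in (A1)--(A3), but not on $m$, $z_0$, $u$ or the running indices.

\begin{definition}
The Riemann--Liouville integral and derivative are
\[
{}_{t_0}I_t^\eta z(t)=\frac1{\Gamma(\eta)}\int_{t_0}^t(t-s)^{\eta-1}z(s)\,ds,\qquad
{}_{t_0}D_t^\eta z=\frac d{dt}\,{}_{t_0}I_t^{1-\eta}z .
\]
The Mittag-Leffler function is $E_\eta(x)=\sum_{i\ge0}x^i/\Gamma(\eta i+1)$.
\end{definition}

Let $(\xi_\theta)_{\theta\ge0}$ be the stable subordinator with $\E e^{-\lambda\xi_\theta}=e^{-\theta\lambda^\eta}$. Its L\'evy density is $\nu(x)=\eta x^{-1-\eta}/\Gamma(1-\eta)$. Let $\mathsf p_\theta$ be the density of $\xi_\theta$, and put
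\begin{equation}\label{S}
S(t)=\int_0^\infty \mathsf p_\theta(t)T(\theta)\,d\theta\quad(t>0),\qquad S(t)=0\quad(t\le0).
\end{equation}
Integrals of operators are understood strongly. By scaling, $S(t)$ is the kernel $t^{\eta-1}T_\eta(t)$ of \cite{LL,SSH}. It satisfies $\|S(t)\|\le Ct^{\eta-1}$ on $(0,a]$ and has Laplace transform $(\lambda^\eta-A)^{-1}$. For $A=0$ it equals $t^{\eta-1}/\Gamma(\eta)$, the expected occupation density of $\xi$.

Under $\PP_t$, let $X_\theta=t-\xi_\theta$. This process runs backwards in time from $t$. Put $\rho_p=\inf\{\theta\ge0:X_\theta\le p\}$.

\begin{proposition}\label{P}
Let $0\le p<t\le a$.
\begin{itemize}
\item[(i)] $\E_te^{\lambda\rho_p}=E_\eta(\lambda(t-p)^\eta)$ for all real $\lambda$.
\item[(ii)] If $g:(-\infty,p]\to Z$ is integrable, and bounded near $p$, then
\[
\E_t[T(\rho_p)g(X_{\rho_p})]=\int_p^tS(t-s)\int_{-\infty}^p\nu(s-x)g(x)\,dx\,ds .
\]
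The variable $X_{\rho_p}$ has the increasing density
\begin{equation}\label{over}
\frac{\sin\pi\eta}{\pi}\Big(\frac{t-p}{p-x}\Big)^\eta\frac1{t-x},\qquad x<p.
\end{equation}
In particular $\PP_t(X_{\rho_p}\le p-d)\le((t-p)/d)^\eta$ for $d>0$.
\item[(iii)] $S(t-s)=\E_t[T(\rho_p)S(X_{\rho_p}-s)]$ for $0\le s<p$.
\item[(iv)] $S$ is real analytic on $(0,\infty)$ in the operator norm.
\end{itemize}
\end{proposition}

\begin{proof}
These facts are standard. For $\lambda\le0$, (i) is recorded in \cite[Proposition 2.4]{Ton}. It extends to all $\lambda$ because $E_\eta$ is entire.

The level $p$ is almost surely crossed by a jump. Thus (ii) is the compensation formula for that jump, combined with \eqref{S}, and \eqref{over} is the generalized arcsine law; see \cite[Chapter III]{Ber}.

The strong Markov property and \eqref{S} give (iii) after integration against any bounded function of $s$. Both sides are strongly continuous in $s<p$, the right side by (ii). Hence (iii) holds for every $s$.

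For (iv), complexify if necessary and fix $\pi/2<\varphi<\min\{\pi,\pi/(2\eta)\}$. For large $\lambda$ with $|\arg\lambda|\le\varphi$, the function $\lambda^{-1}(\lambda^\eta-A)^{-1}$ is holomorphic and $O(|\lambda|^{-1})$. Such a function is the Laplace transform of a function holomorphic in a sector around $(0,\infty)$ \cite[Theorem 2.6.1]{ABHN}. So $\int_0^tS$ is analytic, and therefore $S$ is.
\end{proof}

The same identities for the scalar semigroup $e^{\omega\theta}$ justify the uses of Fubini's theorem below.

\begin{definition}
The Riesz capacity of a finite union $K$ of bounded intervals is given by
\[
\frac1{\capa K}=\inf_g\iint|x-y|^{\eta-1}g(x)g(y)\,dx\,dy,
\]
where $g$ runs over the probability densities on $K$, and $\capa\emptyset=0$. The double integral is called the energy of $g$.

Put $\ell_n=2^{-n}a$ for $n\ge0$. Let $\Sigma_n$ be the union of those $\Delta_r$, $r\le m$, for which $\ell_{n+1}<a-t_r\le\ell_n$, and let $\Sigma=\bigcup_n\Sigma_n$. The \emph{Wiener sum} of $(S_m)$ is
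\[
W_m=\sum_{n\ge0}w_n,\qquad w_n=\ell_n^{\eta-1}\capa\Sigma_n .
\]
\end{definition}

Capacity is monotone, and an interval of length $\ell$ has capacity $c_\eta\ell^{1-\eta}$ with $0<c_\eta<\infty$. Hence $w_n\le c_\eta$, and $W_m$ increases to $W_\infty$. Dropping the cross terms in the energy and using the Cauchy--Schwarz inequality shows that capacity is subadditive on disjoint intervals. Therefore
\begin{equation}\label{sub}
W_\infty\le c_\eta\sum_{r\ge1}\Big(\frac{p_r-t_r}{a-t_r}\Big)^{1-\eta}.
\end{equation}

\begin{lemma}\label{Lhit}
The following hold with constants independent of the schedule.
\begin{itemize}
\item[(i)] If $X$ starts at $a$, or uniformly in $(a-\epsilon,a)$ for some $\epsilon>0$, it visits $\Sigma_n$ with probability at most $Cw_n$.
\item[(ii)] For every $\varepsilon>0$ there is $L>0$ such that, whenever $\sum_{N\le n<N'}w_n\ge L$ and $a-\ell_{N'}\le t\le a$,
\[
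\PP_t\Big(X\text{ avoids }\bigcup_{N\le n<N'}\Sigma_n\Big)\le\varepsilon .
\]
\end{itemize}
\end{lemma}

\begin{proof}
We use the increasing process $V=a-X$ and the sets $K_n=(a-\Sigma_n)\cap[\ell_{n+2},\ell_n]$. Either $K_n=a-\Sigma_n$, or $K_n$ contains an interval of length $\ell_n/4$. In both cases $\capa K_n\ge4^{\eta-1}\capa\Sigma_n$.

(i) In the second case $w_n\ge4^{\eta-1}c_\eta$ and there is nothing to prove. In the first case, let $\mu$ be the defective law of $V$ at its first entrance into $K_n$. It is absolutely continuous by \eqref{over}. For either initial law, the expected occupation density of $V$ at $y$ is at most $y^{\eta-1}/\Gamma(1+\eta)$; for the uniform law use $1-(1-x)^\eta\le x$ on $[0,1]$. The strong Markov property gives
\[
\int_{x<y}(y-x)^{\eta-1}\mu(dx)\le y^{\eta-1}/\eta\quad\text{for a.e. }y .
\]
Integrating against $\mu(dy)$ yields $\mu(K_n)^2/(2\capa K_n)\le\mu(K_n)\ell_{n+2}^{\eta-1}/\eta$. This proves (i).

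(ii) \textbf{Step 1.} Let $F$ be a finite set of indices with $w=\sum_{n\in F}w_n\ge1$, and let $V_0=y_0\le\ell_{\max F+3}$. For each $n\in F$ with $w_n>0$, choose a probability density $g_n$ on $K_n$ of energy at most $C\ell_n^{\eta-1}/w_n$. Put
\[
g=\sum_{n}w_n\ell_n^{1-\eta}g_n,\qquad \Xi=\int_0^\infty g(V_\theta)\,d\theta .
\]
On $K_n$ we have $\ell_{n+3}\le x-y_0\le\ell_n$, so $\E\Xi\ge cw$. Also
\[
\E\Xi^2=\frac2{\Gamma(\eta)^2}\iint_{x<y}(x-y_0)^{\eta-1}(y-x)^{\eta-1}g(x)g(y)\,dx\,dy .
\]
Consider the term containing $g_n(x)g_{n'}(y)$. If $|n-n'|\ge3$, then $y-x\ge\ell_{n'+3}$, and the term is at most $Cw_nw_{n'}$. If $|n-n'|\le2$, it is at most $C\sqrt{w_nw_{n'}}$, by the Cauchy--Schwarz inequality for the positive definite kernel $|x-y|^{\eta-1}$. Thus $\E\Xi^2\le C(w^2+w)$. It follows that $V$ visits $\bigcup_{n\in F}K_n$ with probability at least $(\E\Xi)^2/\E\Xi^2\ge c_0$, where $c_0=c_0(\eta)\in(0,1)$.

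\textbf{Step 2.} Fix integers $k\ge1$ and $D\ge3$, and let $L=k(1+(D+1)c_\eta)$. Going down from $N'-1$, skip $D$ indices, and then collect consecutive indices until their weights sum to at least $1$. Repeat this $k$ times. We obtain groups $F_1,\dots,F_k\subset[N,N')$.

Put $N_0=N'$ and $N_i=\min F_i$, and let $\theta_i$ be the first time at which $V\ge\ell_{N_i}$. All visits to the sets of $F_i$ occur by time $\theta_i$. We have $\ell_{\max F_i+3}=2^{D-2}\ell_{N_{i-1}}$. By Proposition \ref{P}(ii), $V_{\theta_{i-1}}$ exceeds this number with probability at most $(2^{D-2}-1)^{-\eta}$. When it does not, Step 1 applies to $F_i$ at time $\theta_{i-1}$. So the probability of avoiding all the groups is at most
\[
(1-c_0)^k+k(2^{D-2}-1)^{-\eta}.
\]
Choose first $k$ and then $D$ large.
\end{proof}

\section{Construction of mild solution}\label{s3}

Extend $z$ by $0$ to $t\le0$. Put $\chi_0=z_0$ and $\chi_r=\psi_r(p_r,z(t_r))$. Let $f=Bu+h(\cdot,z)$ on the intervals $J_r$, and $f=0$ elsewhere. Splitting the integral in ${}_0D_t^\eta$ at $p_r$, as in \cite{SSH}, turns the equation on $J_r$ into
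\[
{}_{p_r}D_t^\eta z=Az+f+\phi_r,\qquad \phi_r(s)=\int_0^{p_r}\nu(s-x)z(x)\,dx .
\]
We measure the singularities at the points $p_r$ with the weight
\[
\Lambda(t)=\Big(\frac{\tau_r}{t-p_r}\Big)^{1-\eta}\ \text{ on }J_r,\qquad\Lambda(t)=1\ \text{ elsewhere}.
\]
Note that $\Lambda\ge1$, with equality at the right end of each $J_r$.

\begin{definition}
A \emph{mild solution} of $(S_m)$ is a function $z$ such that $z(t)=\psi_r(t,z(t_r))$ on each $\Delta_r$, while on each $J_r$ the function $z/\Lambda$ is bounded and continuous and
\begin{equation}\label{mild}
z(t)=S(t-p_r)\chi_r+\int_{p_r}^tS(t-s)\big[f(s)+\phi_r(s)\big]ds .
\end{equation}
\end{definition}

This is the formula of \cite{SSH}. For $m=\infty$ the impulses interrupt the solution in every neighbourhood of $a$, so we take the final value in the sense of Lebesgue points.

\begin{definition}
A vector $z(a)$ is the \emph{final state} of $z$ if $\epsilon^{-1}\int_{a-\epsilon}^a\|z(t)-z(a)\|\,dt\to0$ as $\epsilon\downarrow0$. For finite $m$ this is the ordinary value at $a$. The \emph{reachable set} consists of the final states for all $u\in L^q(0,a;U)$. The system is \emph{approximately controllable} if this set is dense in $Z$.
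\end{definition}

For the rest of this section fix a finite index $j$ with $1\le j\le m$. Write $\delta_j=a-t_j$ and $\rho=\rho_{t_j}$. Let $\sigma\le\rho$ be the first entrance time of $X$ into $\Sigma\cup(-\infty,t_j]$.

\begin{lemma}\label{Lw}
For $t_j\le t\le a$, every $\epsilon>0$ and every event $\mathcal A$,
\begin{gather}
\int_{t_j}^t(t-s)^{\eta-1}\Lambda(s)\,ds\le C\delta_j^\eta\Lambda(t),\qquad
\frac1\epsilon\int_{a-\epsilon}^a\Lambda(s)\,ds\le\frac1\eta,\label{w1}\\
\E_t\big[e^{\omega\rho}\Lambda(X_\rho);\mathcal A\big]\le C\,\PP_t(\mathcal A)^{\eta/2}.\label{w2}
\end{gather}
\end{lemma}

\begin{proof}
The weight decreases on $J_r$. If $g\ge0$ is nondecreasing on $J_r$ and $1\le\gamma<1/(1-\eta)$, Chebyshev's integral inequality gives
\[
\int_{J_r}g\Lambda^\gamma\le\frac1{1-\gamma(1-\eta)}\int_{J_r}g .
\]
Taking $\gamma=1$ and $g=\mathbf 1_{(a-\epsilon,\infty)}$ proves the second bound in \eqref{w1}. For the first, take $g(s)=(t-s)^{\eta-1}$ on the intervals lying before $t$. If $t\in J_r$, the remaining integral over $(p_r,t)$ is a constant times $(t-p_r)^\eta\Lambda(t)$.

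Finally, take for $g$ the density \eqref{over}, and let $1/\gamma=1-3\eta/4$. This gives $\E_t\Lambda(X_\rho)^\gamma\le C$. H\"older's inequality with exponents $4/\eta$, $\gamma$, $2/\eta$ and Proposition \ref{P}(i) now give \eqref{w2}.
\end{proof}

Given a mild solution $z$, define
\begin{align}
y_j(t)&=S(t-p_{j-1})\chi_{j-1}+\int_{J_{j-1}}S(t-s)f(s)\,ds+\E_t\big[T(\rho_{p_{j-1}})z(X_{\rho_{p_{j-1}}})\big],\label{y}\\
v_j(t)&=\int_{t_j}^aS(t-s)f(s)\,ds+\sum_{r\ge j}S(t-p_r)\chi_r .\notag
\end{align}
By Proposition \ref{P}(ii) and \eqref{mild}, $y_j=z$ on $(-\infty,t_j]$. After $t_j$, it is the motion that would follow if all forcing and all impulses stopped at $t_j$. It is continuous on $[t_j,a]$, since $\phi_{j-1}$ is continuous and $O((s-p_{j-1})^{-\eta})$. The function $v_j$ collects the forcing after $t_j$ and vanishes on $(-\infty,t_j]$.

\begin{lemma}\label{Lrep}
For $t_j\le t\le a$ we have $y_j(t)=\E_t[T(\rho)z(X_\rho)]$. For $t_j\le t<a$, and also for $t=a$ if $m<\infty$,
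\begin{align}
z(t)-v_j(t)&=\E_t\big[T(\sigma)(z-v_j)(X_\sigma)\big],\label{r1}\\
\E_t[T(\sigma)z(X_\sigma)]&=y_j(t)+\E_t\big[T(\sigma)(z-y_j)(X_\sigma);\sigma<\rho\big].\label{r2}
\end{align}
\end{lemma}

\begin{proof}
Each of the three terms $g$ in \eqref{y} satisfies $g(t)=\E_t[T(\rho)g(X_\rho)]$. For the first two this is Proposition \ref{P}(iii), and for the third it is the strong Markov property. This proves the first claim. Since $\sigma\le\rho$, we also get $y_j(t)=\E_t[T(\sigma)y_j(X_\sigma)]$, and \eqref{r2} follows.

Let $t\in J_r$ with $r\ge j$. By Proposition \ref{P}(ii), formula \eqref{mild} reads
\[
z(t)=S(t-p_r)\chi_r+\int_{p_r}^tS(t-s)f(s)\,ds+\E_t\big[T(\rho_{p_r})z(X_{\rho_{p_r}})\big].
\]
By Proposition \ref{P}(iii), $v_j$ satisfies the same identity with the same $\chi_r$ and $f$. Hence $\zeta=z-v_j$ satisfies
\[
\zeta(t)=\E_t[T(\rho_{p_r})\zeta(X_{\rho_{p_r}})],\qquad t\in J_r .
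\]
Identity \eqref{r1} is trivial on $\Sigma\cup(-\infty,t_j]$, where $\sigma=0$. For $t\in J_r$ we have $\sigma\ge\rho_{p_r}$, so \eqref{r1} follows by induction on $r$ and the strong Markov property. The expectations converge by \eqref{w2}, because $\zeta$ is bounded on $\Sigma\cap(t_j,t]$.
\end{proof}

\section{Existence of mild solution and final state}\label{s4}

We make the following assumptions. They refer to the infinite schedule.
\begin{itemize}
\item[(A1)] $h(\cdot,x)$ is strongly measurable, $h(\cdot,0)\in L^q(0,a;Z)$, and $\|h(t,x)-h(t,x')\|\le\kappa\|x-x'\|$.
\item[(A2)] Each $\psi_r:[t_r,p_r]\times Z\to Z$ is continuous, $\|\psi_r(t,x)\|\le b_r\|x\|$, and $M\limsup_rb_r<1$.
\item[(A3)] $\|\psi_r(p_r,x)\|\le k_r\|x\|$, where $\sum_rk_r\tau_r^{\eta-1}<\infty$.
\end{itemize}
There is no restriction on $\kappa$, or on any finite number of the $b_r$ and $k_r$. Complete resets, $\psi_r=0$, satisfy (A2) and (A3) on every schedule. Put
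\[
G=\|z_0\|+\|Bu\|_{L^q}+\|h(\cdot,0)\|_{L^q},\quad
G_j=\|Bu+h(\cdot,0)\|_{L^q(t_j,a)},\quad
Y_j=\max_{[t_j,a]}\|y_j\| .
\]

\begin{theorem}\label{T1}
Assume (A1)--(A3).
\begin{itemize}
\item[(i)] For every $m\le\infty$ and every control, $(S_m)$ has a unique mild solution. It satisfies $\|z(t)\|\le CG\Lambda(t)$ and $Y_j\le CG$. The constant depends on $h$ only through $\kappa$.
\item[(ii)] If $W_\infty<\infty$, the mild solution of $(S_\infty)$ has a final state. Moreover, there are $j_0$ and numbers $e_j\to0$, independent of $m$, $z_0$ and $u$, such that
\begin{equation}\label{fin}
\|z(a)-y_j(a)\|\le e_j(Y_j+G_j),\qquad j_0\le j\le m\le\infty,\quad j<\infty .
\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
(i) Suppose $z$ is known up to $p_r$. Then $\phi_r$ is known, and \eqref{mild} is a Volterra equation on $J_r$. In the norm $\sup_{J_r}\|z\|/\Lambda$, the $n$th iterate of its right side has Lipschitz constant at most $(C\tau_r^\eta)^n\Gamma(\eta)/\Gamma(n\eta+\eta)$. These constants are summable. Induction on $r$ gives existence and uniqueness. It also gives $\|z\|\le C_rG\Lambda$ on $(0,t_{r+1}]$. It remains to remove the dependence on $r$.

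Define, using the infinite schedule,
\[
\beta_j=\sup_{r\ge j}b_r,\qquad\varepsilon_j=\delta_j^\eta+\sum_{r\ge j}k_r\tau_r^{\eta-1}\longrightarrow0 .
\]
Passing to a finite $m$ only lengthens $J_m$, so it does not increase the sum. Fix a finite $N$ with $j<N\le m+1$, and let $Q=\sup_{[t_j,t_N]}\|z\|/\Lambda<\infty$.

For $j\le r<N$ we have $\|\chi_r\|\le k_rQ$, and $(t-p_r)^{\eta-1}\le\tau_r^{\eta-1}\Lambda(t)$ for all $t>p_r$. Together with H\"older's inequality and \eqref{w1}, this gives
\[
\|v_j(t)\|\le C\Lambda(t)(\delta_j^\alpha G_j+\varepsilon_jQ),\qquad t_j\le t\le t_N .
\]
Recall that $\Lambda=1$ on $\Sigma$ and that $v_j=0$ up to $t_j$. Put $H_j(t)=\PP_t(\sigma<\rho)$. By \eqref{r1} and Proposition \ref{P}(i), there is $C_0$ such that
\begin{align}
\big\|z(t)-\E_t[T(\sigma)z(X_\sigma)]\big\|&\le C_0\Lambda(t)(\delta_j^\alpha G_j+\varepsilon_jQ),\label{mv}\\
\E_t[Me^{\omega\sigma};\sigma<\rho]&\le MH_j(t)+C_0\varepsilon_j .\label{ex}
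\end{align}
On $\{\sigma<\rho\}$ we have $\|z(X_\sigma)\|\le\beta_jQ$. Hence \eqref{r2} yields
\begin{equation}\label{star}
\|z(t)-y_j(t)\|\le(MH_j(t)+C_0\varepsilon_j)(\beta_jQ+Y_j)+C_0\Lambda(t)(\delta_j^\alpha G_j+\varepsilon_jQ).
\end{equation}
By (A2) we can fix $j_0\ge2$ and $\gamma_0\in(0,1)$ such that
\begin{equation}\label{g0}
(M+C_0\varepsilon_j)\beta_j+C_0\varepsilon_j\le\gamma_0\qquad(j\ge j_0).
\end{equation}
For these $j$, divide \eqref{star} by $\Lambda(t)$, use $H_j\le1$ and absorb $\gamma_0Q$. The resulting bound does not depend on $N$, so
\begin{equation}\label{Q}
Q_j:=\sup_{t\ge t_j}\|z(t)\|/\Lambda(t)\le C(Y_j+\delta_j^\alpha G_j).
\end{equation}
In particular, \eqref{mv} and \eqref{star} hold for all $t\ge t_j$ in the domain of $z$, with $Q_j$ in place of $Q$.

Lemma \ref{Lrep} and \eqref{w2} give $Y_j\le C\sup_{t\le t_j}\|z\|/\Lambda$ for every $j$. Using this and \eqref{Q} with $j=j_0$ proves $\|z\|\le CG\Lambda$ for $m\ge j_0$. The finitely many smaller $m$ are covered by the first paragraph. The bound $Y_j\le CG$ follows.

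(ii) Substituting \eqref{Q} in \eqref{star} gives
\begin{equation}\label{ss}
\|z(t)-y_j(t)\|\le C\big(H_j(t)+(\varepsilon_j+\delta_j^\alpha)\Lambda(t)\big)(Y_j+G_j).
\end{equation}
Let $n(j)$ be the index with $\Delta_j\subset\Sigma_{n(j)}$. Put
\[
e_j=C'\Big(\varepsilon_j+\delta_j^\alpha+\sum_{n\ge n(j)}w_n\Big),
\]
where $C'$ is large and the $w_n$ are those of $(S_\infty)$. Then $e_j\to0$. For finite $m$, \eqref{fin} follows from \eqref{ss} at $t=a$ and Lemma \ref{Lhit}(i).

For $m=\infty$, average \eqref{ss} over $(a-\epsilon,a)$. Lemma \ref{Lhit}(i), \eqref{w1} and the continuity of $y_j$ give
\[
\limsup_{\epsilon\downarrow0}\frac1\epsilon\int_{a-\epsilon}^a\|z(t)-y_j(a)\|\,dt\le e_j(Y_j+G_j)\le Ce_jG .
\]
Therefore $(y_j(a))_j$ is a Cauchy sequence. Its limit is the final state, and it satisfies \eqref{fin}.
\end{proof}

\section{Controllability Results}\label{s5}

We begin with the obstruction.

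\begin{theorem}\label{T2}
Assume (A1)--(A3). There are $C,c>0$ such that, for every finite $m$ and all $z_0$ and $u$, the mild solution of $(S_m)$ satisfies
\begin{equation}\label{decay}
\|z(a)\|\le Ce^{-cW_m}G .
\end{equation}
Thus every control that achieves $\|z(a)\|\ge1$ obeys
\begin{equation}\label{cost}
\|Bu\|_{L^q}\ge C^{-1}e^{cW_m}-\|z_0\|-\|h(\cdot,0)\|_{L^q}.
\end{equation}
If $W_\infty=\infty$, every mild solution of $(S_\infty)$ has final state $0$.
\end{theorem}

\begin{proof}
Take $j_0$ and $\gamma_0$ from \eqref{g0}, and put $\vartheta=(1+\gamma_0)/2$. Fix $\varepsilon\in(0,\vartheta)$ with
\[
\sum_{l\ge1}(\varepsilon/\vartheta)^l\le(\vartheta-\gamma_0)/2 .
\]
Let $L\ge2c_\eta$ be a large number, chosen below independently of $m$.

\textbf{Step 1: blocks.} Choose $n_0$ with $a-\ell_{n_0}\ge t_{j_0}$. As long as it exists, let $n_{i+1}$ be the least integer with $\sum_{n_i\le n<n_{i+1}}w_n\ge L$. Call $[n_i,n_{i+1})$ the $i$th block. The number $N\le\infty$ of blocks satisfies
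\begin{equation}\label{N}
N\ge\frac{W_m-n_0c_\eta-L}{L+c_\eta}.
\end{equation}
For $0\le i<N$, let $s_i$ be the starting time of the first impulse in block $i$. That block contains at least $L/c_\eta$ nonempty sets $\Sigma_n$. Hence, for $i+1<N$,
\[
a-s_{i+1}\le\ell_{n_{i+1}}\le\lambda(a-s_i),\qquad\lambda=2^{1-L/c_\eta}\le\tfrac12 .
\]
Put $s_{-1}=-\infty$ and $R_i=\sup_{t\ge s_i}\|z(t)\|/\Lambda(t)$. By Theorem \ref{T1}, $R_i\le CG$.

\textbf{Step 2: a recursion.} Let $i\ge0$ and $t\ge s_{i+1}$. Apply \eqref{mv} and \eqref{ex} with $t_j=s_i$, and use \eqref{g0}. This gives
\begin{equation}\label{one}
\frac{\|z(t)\|}{\Lambda(t)}\le\gamma_0R_i+C\lambda^{\alpha i}G+M\E_t\big[e^{\omega\rho}\|z(X_\rho)\|;\sigma=\rho\big].
\end{equation}
Split $\{\sigma=\rho\}$ into the events
\[
\mathcal A_l=\{\sigma=\rho,\ s_{i-l-1}<X_\rho\le s_{i-l}\},\qquad0\le l\le i .
\]
By \eqref{w2}, the event $\mathcal A_l$ contributes at most $C\,\PP_t(\mathcal A_l)^{\eta/2}R_{i-l-1}$ to \eqref{one}.

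On $\mathcal A_0$ the process avoids every impulse of block $i$. By Lemma \ref{Lhit}(ii), $\PP_t(\mathcal A_0)$ is as small as we wish once $L$ is large. For $l\ge1$ we have $s_i-s_{i-l}\ge\frac12\lambda^{-l}(a-s_i)$. So $\PP_t(\mathcal A_l)\le2\lambda^{\eta l}$ by Proposition \ref{P}(ii). Since $\lambda\to0$ as $L\to\infty$, we can fix $L$ so that
\[
R_{i+1}\le\gamma_0R_i+\sum_{l=0}^i\varepsilon^{l+1}R_{i-l-1}+C\varepsilon^iG .
\]

\textbf{Step 3: conclusion.} Choose $C'\ge2C/(\vartheta-\gamma_0)$ so large that $R_{-1},R_0\le C'G$. The choice of $\varepsilon$ and induction give
\[
R_i\le C'\vartheta^iG\qquad(-1\le i<N).
\]
For finite $m$ we have $\|z(a)\|\le R_{N-1}$, and \eqref{N} yields \eqref{decay}. If $m=\infty$ and $W_\infty=\infty$, then $N=\infty$. So $\|z(t)\|/\Lambda(t)\to0$ as $t\to a$. By the second bound in \eqref{w1}, the final state is $0$.
\end{proof}

Theorems \ref{T1} and \ref{T2} use only that $Bu\in L^q$. They therefore also cover the more general maps $B$ between $L^q$ spaces allowed in \cite{SSH}. For the converse we add two assumptions.
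\begin{itemize}
\item[(A4)] The vectors $T(\theta)Bx$, with $\theta\ge0$ and $x\in U$, span a dense subspace of $Z$.
\item[(A5)] There is $\varsigma\in L^q(0,a)$ such that $\operatorname{dist}(h(t,x),BU)\le\varsigma(t)$ for all $t$ and all $x\in Z$.
\end{itemize}
Assumption (A4) holds whenever $z'=Az+Bu$ is approximately controllable. Assumption (A5) holds for every bounded $h$. Both hold for every $h$ if $B$ has dense range.

The next lemma shows that a control on a short late interval can imitate any early control, uniformly up to the final time.

\begin{lemma}\label{Lrunge}
For $\bar u\in L^q(J_0;U)$ put $\bar y(t)=\int_{J_0}S(t-s)B\bar u(s)\,ds$.
\begin{itemize}
\item[(i)] Under (A4), the vectors $\bar y(a)$ are dense in $Z$.
\item[(ii)] For every $\bar u$, $j\ge2$ and $\varepsilon>0$ there is $u_1\in L^q(J_{j-1};U)$ with
\[
\max_{t_j\le t\le a}\Big\|\bar y(t)-\int_{J_{j-1}}S(t-s)Bu_1(s)\,ds\Big\|\le\varepsilon .
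\]
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $x^*\in Z^*$ annihilate these vectors, and let $x\in U$. Then $\langle x^*,S(t)Bx\rangle$ vanishes on an interval. By Proposition \ref{P}(iv), it vanishes for all $t>0$. Taking the Laplace transform gives
\[
\int_0^\infty e^{-\lambda^\eta\theta}\langle x^*,T(\theta)Bx\rangle\,d\theta=0
\]
for all large $\lambda$. So $\langle x^*,T(\theta)Bx\rangle\equiv0$, and $x^*=0$ by (A4).

(ii) For $x\in U$, the map $\Phi_x(s)=S(\cdot-s)Bx$ is analytic from $(-\infty,t_j)$ into $C([t_j,a];Z)$. Suppose a continuous functional on this space annihilates all the integrals over $J_{j-1}$. Then it annihilates $\Phi_x(s)$ for $p_{j-1}<s<t_j$, and hence for every $s<t_j$. So it annihilates $\bar y$. The Hahn--Banach theorem completes the proof.
\end{proof}

\begin{theorem}\label{T3}
Assume (A1)--(A5), and fix $z_0\in Z$. The following are equivalent.
\begin{itemize}
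\item[(a)] $W_\infty<\infty$.
\item[(b)] $(S_\infty)$ is approximately controllable.
\item[(c)] For every $z_*\in Z$ and $\varepsilon>0$, a single control steers $(S_m)$ to within $\varepsilon$ of $z_*$ for all sufficiently large finite $m$.
\end{itemize}
\end{theorem}

\begin{proof}
If $W_\infty=\infty$, Theorem \ref{T2} rules out both (b) and (c). Assume (a), and fix $z_*\in Z$ and $\varepsilon\in(0,1)$. In this proof the constants $C$ may also depend on $z_0$, $h$ and $\varsigma$.

\textbf{Step 1: the control.} Let $z^0$ solve $(S_\infty)$ with $u=0$, and let $y_j^0$ be its continuations \eqref{y}. By Theorem \ref{T1}, $\max_{[t_j,a]}\|y_j^0\|\le C$ and $y_j^0(a)\to z^0(a)$. By Lemma \ref{Lrunge}(i), we can fix $\bar u$ with
\[
\|z^0(a)+\bar y(a)-z_*\|\le\varepsilon .
\]
The function $\bar y$ is bounded on $[0,a]$ and will not depend on $j$.

Let $j\ge j_0$, and take $u_1$ from Lemma \ref{Lrunge}(ii). Put $z_1(t)=\int_{J_{j-1}}S(t-s)Bu_1(s)\,ds$. This function is continuous, so $h(\cdot,z_1)\in L^q$. Approximating $h(\cdot,z_1)$ by simple functions and using (A5), we find $u_2\in L^q(J_{j-1};U)$ with
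\[
\|h(\cdot,z_1)-Bu_2\|_{L^q(J_{j-1})}\le\|\varsigma\|_{L^q}+1 .
\]
Let $u=u_1-u_2$ on $J_{j-1}$ and $u=0$ elsewhere. Let $z$ be the corresponding solution of $(S_m)$, where $j\le m\le\infty$. Then $z=z^0$ up to $p_{j-1}$.

\textbf{Step 2: the interval $J_{j-1}$.} Define
\[
\tilde h(t,x)=h(t,x+z_1(t))-Bu_2(t)\quad(t\in J_{j-1}),
\]
and $\tilde h=h$ elsewhere. Then $\tilde h$ satisfies (A1) with the same $\kappa$, and $\|\tilde h(\cdot,0)\|_{L^q}\le C$. On $(0,t_j]$, the function $z-z_1$ is the mild solution with nonlinearity $\tilde h$ and zero control. Theorem \ref{T1}(i) gives $\|z-z_1\|\le C\Lambda$ there, however large $u_1$ may be.

By \eqref{y}, for $t\ge t_j$,
\[
y_j(t)-y_j^0(t)-z_1(t)=\int_{J_{j-1}}S(t-s)\big[\tilde h(s,z(s)-z_1(s))-h(s,z^0(s))\big]ds .
\]
The norm of the bracket is at most $C\Lambda(s)$ plus a function of $L^q$ norm at most $C$. So the integral has norm at most $C(\tau_{j-1}^\eta+\tau_{j-1}^\alpha)\le C\tau_{j-1}^\alpha$. Consequently
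\begin{equation}\label{close}
\max_{[t_j,a]}\|y_j-y_j^0-\bar y\|\le\varepsilon+C\tau_{j-1}^\alpha .
\end{equation}

\textbf{Step 3: the remaining impulses.} By \eqref{close}, $Y_j\le C+\sup\|\bar y\|$. Also $G_j\le\|h(\cdot,0)\|_{L^q}$, since $u=0$ after $t_j$. Combining \eqref{fin} and \eqref{close}, we obtain
\[
\|z(a)-z_*\|\le e_j\big(C+\sup\|\bar y\|\big)+C\tau_{j-1}^\alpha+\|y_j^0(a)-z^0(a)\|+2\varepsilon .
\]
For large $j$ the right side is at most $3\varepsilon$. The control does not depend on $m$, and the bound holds for all $j\le m\le\infty$. This proves (b) and (c).
\end{proof}

\begin{remark}
The positive result is an effect of the fixed lower limit. If $\phi_r$ is omitted from \eqref{mild} and $\psi_r=0$, then $\|z\|\le C\tau_r^\alpha G$ on $J_r$ for $r\ge1$. The final state is then $0$ on every infinite schedule.
\end{remark}

\begin{remark}\label{RH4}
If the contraction condition (H4) of \cite{SSH} holds for every finite $m$, then $W_\infty=\infty$. Indeed, the term $k=r-1$ of the first sum in (H4) forces $\tau_{r-1}\le C|\Delta_r|$. Hence $a-p_j\le C\sum_{r>j}|\Delta_r|$. On the other hand, the uniform density shows that $\capa K\ge c|K|^{1-\eta}$. So $w_n\to0$ would give $|\Sigma_n|=o(\ell_n)$, and thus $\sum_{r>j}|\Delta_r|=o(a-p_j)$, a contradiction.

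We do not use the controllability theorem of \cite{SSH}. Its hypothesis (H8) contains the value of $\int_{J_r}(t-p_r)^{-\eta q}dt$, an integral that diverges for $q>1/\eta$. The proofs above never estimate $\phi_r$ in $L^q$.
\end{remark}

\section{Examples}\label{s6}

\begin{example}[A critical order for the heat equation]
Let $Z=U=L^2(0,\pi)$ and $A=\partial_x^2$ with Dirichlet conditions, so that $M=1$. Take one of the following:
\begin{itemize}
\item $B=I$, as in \cite[Example 2]{SSH}, and any $h$ satisfying (A1);
\item $B$ equal to multiplication by the indicator of a nonempty open subinterval, and any bounded $h$ satisfying (A1).
\end{itemize}
Then (A4) and (A5) hold. In the second case, (A4) follows because the eigenvalues are simple and no eigenfunction vanishes on an interval. Let $a=1$, $\beta>2$, and
\[
t_r=\frac r{r+1},\qquad p_r=t_r+(r+2)^{-\beta},\qquad\psi_r(t,z)=\frac{p_r-t}{2(p_r-t_r)}\sin z .
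\]
Then (A2) and (A3) hold with $b_r=1/2$ and $k_r=0$. We claim that
\[
W_\infty<\infty\iff(\beta-1)(1-\eta)>1 .
\]
If $(\beta-1)(1-\eta)>1$, convergence follows from \eqref{sub}. Otherwise let $n\ge1$ and $N=2^n$. For $m=\infty$, the set $\Sigma_n$ consists of $N$ intervals of length comparable to $N^{-\beta}$. Two of them whose indices differ by $k$ are at distance at least $ckN^{-2}$. Spread mass $1/N$ uniformly on each. The energy of this density is at most
\[
CN^{\beta(1-\eta)-1}+\frac CN\sum_{k=1}^N(kN^{-2})^{\eta-1}\le CN^{1-\eta}.
\]
Thus $w_n\ge c$. This proves the claim, and shows that $W_m\ge c\log m$ for large $m$.

So $(S_\infty)$ is approximately controllable for $\eta<(\beta-2)/(\beta-1)$. For $\eta\ge(\beta-2)/(\beta-1)$ its reachable set is $\{0\}$, and the cost of reaching a state of norm $1$ in $(S_m)$ is at least a positive power of $m$ for large $m$. For $\eta=2/3$ the threshold is $\beta=4$. In all cases the impulses fill only a fraction $O(\delta^{\beta-2})$ of $(1-\delta,1)$.
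\end{example}

\begin{example}[Sharpness of \eqref{cost} and of (A3)]
Let $Z=U=\mathbb R$, $A=0$, $B=1$, $h=0$, $z_0=0$ and $a=1$. Take
\[
t_r=1-2^{-r},\qquad p_r=t_r+d_r2^{-r},\qquad\psi_r(t,x)=k_rx,
\]
with $0<d_r\le1/4$ and $0\le k_r\le1/2$. Then (A1) and (A2) hold, $\tau_r$ is comparable to $2^{-r}$, and
\[
W_m=c_\eta\sum_{r\le m}d_r^{1-\eta}.
\]
Use the control $u=\mathbf 1_{(0,1/4)}$, so that $z\ge0$. Let $y_j$ be the continuations \eqref{y} for $(S_\infty)$, and put $x_m=y_{m+1}(1)$. Then $x_0>0$, and for $m\ge1$ the number $x_m$ is the final state of $(S_m)$.

On $[t_j-2^{-j-2},1]$ we have $2^{-j-2}\le t-p_{j-1}\le2^{1-j}$. By \eqref{y} and \eqref{over}, $y_j(t)$ is comparable to $x_{j-1}$ there, with constants depending only on $\eta$. Apply \eqref{r1} and \eqref{r2} to $(S_j)$ at $t=1$. With Lemma \ref{Lhit}(i), they give
\begin{align*}
x_j&=x_{j-1}+S(1-p_j)k_jy_j(t_j)+\E_1[(z-y_j)(X_\sigma);\sigma<\rho]\\
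&\ge x_{j-1}\big(1-C_1d_j^{1-\eta}+c\,k_j\tau_j^{\eta-1}\big),
\end{align*}
where $C_1$ and $c$ depend only on $\eta$. Suppose from now on that $C_1d_r^{1-\eta}\le1/2$ for all $r$.

\textbf{Case 1:} all $k_r=0$. Then $x_m\ge x_0e^{-CW_m}$. By linearity, the control $u/x_m$ reaches the state $1$, and its norm is at most $Ce^{CW_m}$. So the exponent in \eqref{cost} is optimal up to a constant factor.

\textbf{Case 2:} $W_\infty<\infty$ and $\sum_rk_r\tau_r^{\eta-1}=\infty$. Then $x_j\to\infty$. The solution of $(S_\infty)$ is comparable to $x_{j-1}$ on $[t_j-2^{-j-2},t_j]$. Its averages over $(1-2^{1-j},1)$ therefore tend to infinity, and it has no final state. In view of Theorem \ref{T1}(ii), among the systems of this family with $W_\infty<\infty$, the final state exists for every control exactly when (A3) holds.
\end{example}

\section{Concluding Remarks}\label{s7}

Under (A1)--(A5), approximate controllability of the model of \cite{SSH} extends to impulses accumulating at the final time exactly when the Wiener sum is finite. When it is infinite, (A1)--(A3) already force the reachable set to be a point, and the cost of control for $m$ impulses grows at least exponentially in $W_m$. By Remark \ref{RH4}, the contraction condition of \cite{SSH}, imposed for all $m$, admits only schedules of this second kind.

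We have not treated impulses with $M\limsup b_r\ge1$, nor accumulation at times before $a$. We have also not determined the best constant $c$ in \eqref{decay}. For $M=1$ and $b_r\to1$, one may expect a criterion in which the capacities are weighted by $1-b_r$. We leave this open.

\end{document}
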